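\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{How Many Parameters per Edge?\\ Minimax Bounds for Periodic Network SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a network stochastic differential equation on a known graph, Iafrate and Iacus bound the squared estimation error by a multiple of the number of parameters divided by the observation time $T$. We determine how far this rate extends in a nonlinear periodic model. The nodes live on the circle, have unit volatility and no momentum term, and are observed continuously in stationarity. Each edge carries a trigonometric polynomial of degree $M$ and norm at most one.

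On every directed graph, the minimax squared error is at least a constant times the sum over the edges of
\[
\min\Big\{1,\ \frac MT+\frac{k}{T^2}\min\Big(M,\frac kT\Big)\Big\},
\]
where $k$ is the in-degree of the receiving node. On acyclic graphs, a penalized likelihood estimator attains this bound within a factor $O(\log^2T)$. On arbitrary graphs, the posterior mean does so on average under any log-concave prior.

Two consequences hold, up to logarithms, on acyclic graphs whose nonzero in-degrees equal $k$. For $M\ll T$, the parametric rate is attainable exactly when $k\lesssim T\sqrt M$. With a vanishing error per edge, a node can carry about $T^{5/2}$ parameters, and no more.
\end{abstract}

\section{Introduction}
A known graph reduces the number of parameters needed to describe a large dynamical system. Network autoregressions \cite{nar} and graph Ornstein--Uhlenbeck processes \cite{grou} use this idea with linear interactions. Iafrate and Iacus \cite{II} extend it to the nonlinear network SDE (N-SDE)
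\begin{equation}\label{eq:nsde}
\de X^i_t=\Big(b_{ii}(X^i_t)+\sum_{j\in N_i}b_{ij}(X^i_t,X^j_t)\Big)\de t+\sigma_i(X^i_t)\de W^i_t,\qquad i=1,\dots,d,
\end{equation}
where $N_i$ is the set of parents of node $i$. The network effects $b_{ij}$ may be expanded in a basis. With $\pi_d$ parameters in total, Theorem~2 of \cite{II} bounds the squared error of the quasi-likelihood estimator by a multiple of $\pi_d/T$. It assumes a lower bound on the eigenvalues of the scaled Hessian, and it is stated for graphs whose size is small relative to $T$. The authors read it as guidance on the observation time a network needs and the number of parameters an edge can have.

Related results are available for sparse drifts. Bento, Ibrahimi and Montanari \cite{BIM} prove lower bounds on the time needed to recover the support. Dexheimer and Strauch \cite{DS} obtain minimax rates in the linear case, and Cio{\l}ek, Marushkevych and Podolskij \cite{CMP} treat general parametric drifts. The upper bounds in \cite{DS,CMP} rest on a restricted eigenvalue property. Marushkevych, Pina and Podolskij \cite{MPP} consider low-rank linear drifts whose empirical covariance may be badly conditioned.

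With an unknown function on each edge, a single equation of \eqref{eq:nsde} is close to additive regression \cite{Stone,RWY}. If one views an ergodic path as roughly $T$ independent observations, one expects that a node can carry at most about $T$ parameters. We show that, for a continuously observed periodic model, the answer is much larger.

\paragraph{Open questions and main contributions.}
Our results concern the periodic N-SDE of Section~\ref{sec:model}. It has unit volatility, no momentum term and $2M$ Fourier coefficients per edge. We write $k_i=|N_i|$.
\begin{enumerate}
\item[(i)] \textit{The role of the degrees.} The rate $\pi_d/T$ does not depend on how the edges are distributed among the nodes.
\item[] \textit{Our contribution: a lower bound on every graph.} Up to constants, and until the error per edge reaches order one, the edges into node $i$ cost an additional $\min(k_iM/T^2,\,k_i^2/T^3)$ each (Theorem~\ref{thm:lower}). The reason is that oscillating functions of the other parents can imitate a slowly varying function of one parent.

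\item[(ii)] \textit{The eigenvalue condition.} At a node with many more than $T$ parents, the scaled Hessian can be nearly singular.
\item[] \textit{Our contribution: an upper bound without that condition.} We match the lower bound within $O(\log^2T)$ whenever directed cycles pass only through nodes of in-degree at most $cT/\log T$. On every graph we match it on average under log-concave priors (Theorem~\ref{thm:upper}). The constants do not depend on $d$.

\item[(iii)] \textit{Infinite dictionaries.} An edge function need not have a finite expansion.
\item[] \textit{Our contribution: a degree threshold for the univariate rate.} Consider acyclic graphs and Sobolev smoothness $s\ge3$. Up to a logarithm, the error per edge stays at $T^{-2s/(2s+1)}$ until the in-degrees reach $T^{(4s+3)/(4s+2)}$, and no further (Theorem~\ref{thm:smooth}).
\end{enumerate}
To our knowledge, the term $k^2/T^3$ and the thresholds it produces are new.

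Section~\ref{sec:model} describes the model. Section~\ref{sec:known} states the two bounds, and Section~\ref{sec:smooth} treats smooth edge functions. Section~\ref{sec:concl} records what remains open. The proofs are in Section~\ref{sec:proofs}.

\section{Periodic Network SDEs}\label{sec:model}

\paragraph{Model.}
Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $G=([d],E)$ be a known directed graph without self-loops. We consider the process on $\mathbb T^d$ given by
\begin{equation}\label{eq:model}
\de X^i_t=\sum_{j\in N_i}f_{ij}(X^j_t)\de t+\de W^i_t,\qquad i\in[d].
\end{equation}
We use the real Fourier basis $e_l(x)=\cos lx+\sin lx$, $l\in\mathbb Z\setminus\{0\}$, which is orthonormal for the uniform law. It satisfies
\begin{equation}\label{eq:basis}
e_l'=l\,e_{-l},\qquad e_l^2+e_{-l}^2=2,\qquad e_l(x)e_n(x)=\cos(l-n)x+\sin(l+n)x.
\end{equation}
Sums over frequencies always omit zero. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm or the $L^2$ norm of a function, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

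\paragraph{Assumptions.}
\begin{enumerate}[label=($\mathbf{A\arabic*}$)]
\item\label{A1} (Dictionary) $f_{ij}=\sum_{|l|\le M}\theta_{ij,l}\,e_l$, where $M\ge1$ and $\|f_{ij}\|=|\theta_{ij}|\le1$.
\item\label{A2} (Observation) $X_0$ is uniform and independent of $W$, and the path is observed on $[0,T]$, where $T\ge3$.
\end{enumerate}
The parameter set $\Theta$ is compact and convex, of dimension $\pi_d=2M|E|$.

\paragraph{Discussion of the assumptions and of ergodicity.}
Periodicity is a standard route to ergodicity in drift estimation \cite{NR}. The $i$th component of the drift in \eqref{eq:model} does not depend on $x_i$, so the drift is divergence free.

We use two classical properties of $\de X=b(X)\de t+\de W$ on $\mathbb T^d$, valid for any $C^1$ divergence-free $b$. First, the uniform law is invariant and satisfies $\Ent(g^2)\le2\int|\nabla g|^2$, by \cite{Weissler} and tensorization. The drift does not contribute to the derivative of the entropy. So for any initial density $p_0$, the density $p_t$ of $X_t$ satisfies
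\begin{equation}\label{eq:ent}
\Ent(p_t)\le e^{-t}\Ent(p_0).
\end{equation}

Second, the stationary process run backwards, $\bar X_r=X_{t-r}$, has drift $-b$. It is driven by $\bar W_r=W_{t-r}-W_t$, a Brownian motion in the filtration of $\bar X$. Adding the forward and backward Riemann sums gives, for smooth $F$,
\begin{equation}\label{eq:rev}
\int_0^t\partial_jF(X_r)\de r=-\int_0^tF(X_r)\de W^j_r-\int_0^tF(\bar X_r)\de\bar W^j_r .
\end{equation}
This is a form of the Lyons--Zheng decomposition \cite{LZ}. By stationarity it applies to any time interval.

\section{Minimax Bounds under Known Graph Structure}\label{sec:known}
Define the minimax risk and the rate per edge by
\[
\mathcal R=\inf_{\hat\theta}\sup_{\theta\in\Theta}\E_\theta|\hat\theta-\theta|^2,
\qquad
\varphi(k)=\min\Big\{1,\ \frac MT+\frac k{T^2}\min\Big(M,\frac kT\Big)\Big\}.
\]

\begin{theorem}\label{thm:lower}
Under \ref{A1}--\ref{A2}, for every directed graph $G$,
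\[
\mathcal R\ \ge\ c\sum_{i=1}^dk_i\,\varphi(k_i).
\]
The same bound holds for the Bayes risk under some log-concave prior on $\Theta$.
\end{theorem}

\begin{remark}\label{rem:momentum}
The bound applies in particular to estimators based on discrete samples. It also holds in the Euclidean setting of \cite{II}. Add a known momentum $-\mu X^i_t$ to \eqref{eq:model}, view the process in $\mathbb R^d$, and start it uniformly on $[0,2\pi)^d$. The bound then holds with $c/2$ in place of $c$ for all sufficiently small $\mu>0$, where ``small'' depends on $G$, $M$ and $T$.
\end{remark}

\subsection{Penalized likelihood estimator}
For a set $N$ of $k\ge1$ nodes, let
\begin{equation}\label{eq:gram}
\phi_t=\big(e_l(X^j_t)\big)_{j\in N,\,|l|\le M},\qquad
S=\int_0^T\phi_t\phi_t^\top\de t,\qquad P=(S+k^{-1}I)^{-1}.
\end{equation}
We add the index $i$ when $N=N_i$. By Girsanov's theorem, $S_i$ is the Hessian of the negative log-likelihood in $\theta_i=(\theta_{ij})_{j\in N_i}$. Set
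\begin{equation}\label{eq:est}
\tilde\theta_i=P_i\int_0^T\phi^i_t\de X^i_t,\qquad
\hat\theta_{ij}=\tilde\theta_{ij}/\max(1,|\tilde\theta_{ij}|).
\end{equation}
The following estimate takes the place of an eigenvalue assumption. It is uniform in the drift, however large.

\begin{proposition}\label{prop:gram}
Let $\de X=b(X)\de t+\de W$ on $\mathbb T^d$, where $b$ is $C^1$ and divergence free, and assume \ref{A2}. For every set $N$ of $k$ nodes, every $j\in N$ and $1\le m\le M$,
\[
\E\min\Big\{1,\sum_{|l|\le m}P_{jl,jl}\Big\}
\le C\Big[\frac mT+\frac{M^2}{T^2}+\frac{k\log T}{T^2}\min\Big(M,\frac{k\log T}T\Big)\Big].
\]
\end{proposition}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that the following hold under \ref{A1}--\ref{A2}.
\begin{enumerate}[label=(\alph*)]
\item Suppose that every node on a directed cycle has $k_i\le T/(C_0\log T)$. Then the estimator \eqref{eq:est} satisfies
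\[
\sup_{\theta\in\Theta}\E_\theta|\hat\theta-\theta|^2\le C\sum_{i=1}^dk_i\,\varphi(k_i\log T).
\]
\item For every directed graph and every log-concave prior on $\Theta$, the Bayes risk of the posterior mean obeys the same bound.
\end{enumerate}
\end{theorem}
Since $\varphi(k\log T)\le\varphi(k)\log^2T$, the bounds of the two theorems differ by at most $C\log^2T$.

\begin{example}[Equal in-degrees]
Let $G$ be acyclic, with all nonzero in-degrees equal to $k$. Let $T\to\infty$, with $G$ and $M$ allowed to depend on $T$.

If $M=o(T)$, the rate $\mathcal R=O(\pi_d/T)$ requires $k=O(T\sqrt M)$. It is attained when $k\log T=O(T\sqrt M)$, whatever the size of the graph.

The error per edge, $\mathcal R/|E|$, can tend to zero only if
\[
T\gg M+\min\big(\sqrt{kM},\,k^{2/3}\big).
\]
The same condition with $k\log T$ in place of $k$ is sufficient. Hence the number $2kM$ of parameters at a node must be $o(T^{5/2})$. Every order $o(T^{5/2}/\log T)$ is possible: take $M\approx\varepsilon T$ and $k\approx\varepsilon T^{3/2}/\log T$, with $\varepsilon\to0$ slowly.
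\end{example}

\begin{remark}
Consider a node whose $k$ parents have zero drift, and let $M\le T$. Lemma~\ref{lem:mask} below shows that $\lambda_{\min}(S)/T\to0$ in mean if $T\to\infty$ and $k/T\to\infty$. The parametric rate therefore persists in the range $T\ll k\lesssim T\sqrt M/\log T$, where the eigenvalue condition of \cite{II} cannot hold with a fixed constant.
\end{remark}

\section{Smooth edge functions}\label{sec:smooth}
We now replace \ref{A1} by a Sobolev constraint.
\begin{enumerate}
\item[($\mathbf{A1}'$)] $f_{ij}=\sum_{l}\theta_{ij,l}\,e_l$, with $\sum_l|l|^{2s}\theta_{ij,l}^2\le1$.
\end{enumerate}
Let $\mathcal R_s$ be the minimax risk over this class for the loss $\sum_i\sum_{j\in N_i}\|\hat f_{ij}-f_{ij}\|^2$.

\begin{theorem}\label{thm:smooth}
Assume $(\mathbf{A1}')$ with $s\ge3$, and \ref{A2}. Let $G$ be acyclic with $\max_ik_i\le T^{(2s+2)/(2s+1)}$. Then
\[
c\sum_{i}k_i\Big(T^{-\frac{2s}{2s+1}}+\frac{k_i^2}{T^3}\Big)
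\le\mathcal R_s\le
C\sum_{i}k_i\Big(T^{-\frac{2s}{2s+1}}+\frac{k_i^2\log^2T}{T^3}\Big).
\]
\end{theorem}
The two terms of the lower bound are equal at $k_i=T^{(4s+3)/(4s+2)}$, which lies inside the stated range. Thus a node can have polynomially more parents than units of observation time, while each edge function is estimated at the same rate as if it were the only one.

\section{Conclusions}\label{sec:concl}
For periodic N-SDEs on acyclic graphs, we have determined the minimax risk up to a factor $O(\log^2T)$ in terms of the observation time, the dictionary size and the in-degrees. The lower bound holds on all graphs and loses no logarithm.

We have not closed the logarithmic gap. When nodes of large in-degree lie on directed cycles, we have only an average-case upper bound. The upper bounds also use continuous observation and the invariance of the uniform law. They do not cover general momentum and volatility terms.

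\section{Proofs}\label{sec:proofs}

\subsection*{Lower bound}
We reduce the risk to the expected inverse of a random Gram matrix, as is familiar in random-design regression \cite{Mourtada}. We then bound this inverse one parent at a time. That step is in the spirit of the barrier argument of Srivastava and Vershynin \cite{SV}.

Let $B$ be a two-sided stationary Brownian motion on $\mathbb T$, and let $1\le m\le T$ be an integer. Define $Z:\mathbb R^{2m}\to L^2[0,T]$ by $Zx=\sum_{|l|\le m}x_le_l(B)/l$, and set
\[
K=\E ZZ^*,\qquad
\rho(\gamma)=\big\|\,\|Z^*(I+\gamma K)^{-1}Z\|\,\big\|_2,\qquad
\Gamma(\omega)=\frac{\omega^2}{\min(m,\sqrt\omega)}.
\]
The function $\rho$ is nonincreasing. Also $\rho(0)\le4T$, because $\tr Z^*Z\le4T$.

\begin{lemma}\label{lem:one}
(a) There is an absolute constant $\kappa$ such that $\big\||Z^*y|^2\big\|_2\le\kappa\,\E|Z^*y|^2$ for all $y\in L^2[0,T]$.

(b) For all $\omega\ge1$, we have $\rho(\Gamma(\omega))\le CT/\omega$.
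\end{lemma}

\begin{proof}
(a) Let $\zeta_l=\int_0^Ty(t)e^{\ii lB_t}\de t$ and $\tilde y(r)=\int_r^Te^{-l^2(t-r)/2}y(t)\de t$. By It\^o's formula,
\[
\zeta_l=\tilde y(0)e^{\ii lB_0}+\ii l\int_0^T\tilde y(r)e^{\ii lB_r}\de B_r.
\]
Thus $\E|\zeta_l|^2=\tilde y(0)^2+l^2\|\tilde y\|^2$, and the Burkholder--Davis--Gundy (BDG) inequality gives $\|\zeta_l\|_4\le C\|\zeta_l\|_2$. Apply Minkowski's inequality to $|Z^*y|^2=2\sum_{l=1}^m|\zeta_l|^2/l^2$.

(b) \textit{Step 1: a uniform modulus of continuity.} Let $\mathcal U$ be the set of functions $u=\sum_{|l|\le m}x_le_l/l$ with $|x|=1$. These satisfy $\|u'\|=1$ and $\sup|u|\le C$. For $0<h\le1$, put
\[
D(h)=\sup_{u\in\mathcal U}\int_{-1}^{T+1}|u(B_{t+h})-u(B_t)|^2\de t.
\]
We claim that $\|D(h)\|_2\le CTh$.

Let $\delta_t$ be the real increment of $B$ over $[t,t+h]$. Expanding $u$ in the functions $e^{\ii lx}/l$ gives $D(h)\le\|H\|$, where
\[
H_{ln}=\int_{-1}^{T+1}e^{\ii(l-n)B_t}q_{ln}(\delta_t)\de t,\qquad
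q_{ln}(\delta)=\frac{(e^{\ii l\delta}-1)(e^{-\ii n\delta}-1)}{ln}.
\]
Every diagonal entry is at most $\int_{-1}^{T+1}\delta_t^2\de t$, and this variable has $\|\cdot\|_2$ norm at most $CTh$.

For the other entries, put $\beta_l=\min(h,l^{-2})$. Then $\E|q_{ln}(\delta_t)|^2\le C\beta_l\beta_n$ and $\sum_l\beta_l\le C\sqrt h$. Write $y_t$ for the integrand of $H_{ln}$. Use Cauchy--Schwarz when $|t-r|\le h$, and independence of increments otherwise, to obtain
\[
|\E\, y_t\overline{y_r}|\le C\beta_l\beta_n\exp\big(-(l-n)^2(|t-r|-h)_+/2\big).
\]
Since $m\le T$, it follows that
\[
\sum_{l\ne n}\E|H_{ln}|^2\le CT\sum_{l\ne n}\beta_l\beta_n\big(h+(l-n)^{-2}\big)\le CT(h^2+mh^2)\le CT^2h^2.
\]
Bounding the off-diagonal part of $H$ by its Frobenius norm proves the claim.

\textit{Step 2: the spectrum of $K$.} The kernel of $K$ is $2\sum_{l=1}^ml^{-2}e^{-l^2|t-r|/2}$. Its Fourier transform is
\[
F(\nu)=2\sum_{l=1}^m\frac1{l^4/4+\nu^2}.
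\]
Let $\bar\nu=\max(1,|\nu|)$. The terms with $l\le\sqrt{\bar\nu}$ give $F(\nu)\ge c/\Gamma(\bar\nu)$. The ratio $\Gamma(\omega)/\omega^{3/2}$ is nondecreasing, so
\begin{align}
\frac1{1+\Gamma(\omega)F(\nu)}&\le C\min\{1,(\bar\nu/\omega)^{3/2}\}\notag\\
&\le C\omega^{-3/2}+C\int_0^1|e^{\ii\nu h}-1|^2w(h)\de h,\label{eq:mult}
\end{align}
where $w(h)=\omega\min\{1,(\omega h)^{-5/2}\}$. For the last inequality, restrict the integral to $[1/(2|\nu|),1/|\nu|]$ if $1\le|\nu|\le\omega$, and to $[0,1/\omega]$ if $|\nu|>\omega$.

\textit{Step 3: conclusion.} Let $\eta:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to one on $[0,T]$ and zero outside $[-1,T+1]$. For $u\in\mathcal U$, the function $g=\eta\,u(B)$ satisfies $\|g\|^2\le CT$ and $\|g(\cdot+h)-g\|^2\le2D(h)+Ch^2$. On $L^2[0,T]$,
\begin{align*}
\langle u(B),(I+\gamma K)^{-1}u(B)\rangle
&=\sup_{y}\big\{2\langle y,g\rangle-\langle y,(I+\gamma K)y\rangle\big\}\\
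&\le\frac1{2\pi}\int\frac{|\hat g(\nu)|^2}{1+\gamma F(\nu)}\de\nu.
\end{align*}
The inequality comes from letting $y$ range over $L^2(\mathbb R)$. Take $\gamma=\Gamma(\omega)$ and apply \eqref{eq:mult} and Plancherel's identity. The supremum over $u$, Minkowski's inequality and Step~1 then give
\[
\rho(\Gamma(\omega))\le CT\omega^{-3/2}+CT\int_0^1h\,w(h)\de h\le CT/\omega.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mask}
There is an absolute constant $C_1\ge2$ with the following property. Let $1\le m\le T$, $1\le\Omega\le T$ and
\[
k\ge C_1T\Omega/\min(m,\sqrt\Omega).
\]
Let $S$ be the matrix \eqref{eq:gram} for $k$ independent stationary Brownian motions on $\mathbb T$, with frequencies $|l|\le m$. Put $\tau=\Omega/(40T)$, and let $J$ be diagonal with $J_{jl,jl}=l^2/\tau$. Then, for every $j$,
\[
\E\min\{u^\top(S+J)u:\ u_{j1}=1\}\le CT/\Omega.
\]
\end{lemma}

\begin{proof}
For a bounded operator $A\succeq I$ and a finite-rank operator $Y$, we have the ridge identity
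\begin{equation}\label{eq:ridge}
\langle g,(A+YY^*)^{-1}g\rangle=\min_x\big\{\langle g-Yx,A^{-1}(g-Yx)\rangle+|x|^2\big\}.
\end{equation}

\textit{Step 1: replacing one parent by its mean.} Let $A=I+\gamma K$ and $\alpha=1/(\kappa\rho(\gamma)+1/\tau)$. Fix $g$ and put $q=|Z^*A^{-1}g|^2$. In \eqref{eq:ridge}, take $Y=\sqrt\tau Z$ and $x=\alpha Z^*A^{-1}g/\sqrt\tau$. This gives
\[
\langle g,(A+\tau ZZ^*)^{-1}g\rangle\le\langle g,A^{-1}g\rangle-2\alpha q+\alpha^2q\big(\|Z^*A^{-1}Z\|+1/\tau\big).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:one}(a), the last term has mean at most $\alpha\E q$. Hence
\[
\E(A+\tau ZZ^*)^{-1}\preceq A^{-1}-\alpha A^{-1}KA^{-1}\preceq(A+\alpha K)^{-1}.
\]
Now fix any deterministic $Y$ of finite rank. Apply \eqref{eq:ridge} to $A+\tau ZZ^*$, using the deterministic vector $x$ that is optimal for $A+\alpha K$. Taking expectations yields
\begin{equation}\label{eq:replace}
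\E(A+\tau ZZ^*+YY^*)^{-1}\preceq(A+\alpha K+YY^*)^{-1}.
\end{equation}

\textit{Step 2: iteration.} Let $Z_1,\dots,Z_k$ be the independent copies of $Z$ built from the $k$ Brownian motions. Set $\gamma_0=0$ and $\gamma_{n+1}=\gamma_n+1/(\kappa\rho(\gamma_n)+1/\tau)$. Apply \eqref{eq:replace} to $Z_2,\dots,Z_k$ in turn, each time conditioning on those not yet replaced. We obtain
\begin{equation}\label{eq:iter}
\E\Big(I+\tau\sum_{j=2}^kZ_jZ_j^*\Big)^{-1}\preceq(I+\gamma_{k-1}K)^{-1}.
\end{equation}

Let $\omega_0<\dots<\omega_p=\Omega$ have ratio two, with $1\le\omega_0<2$. Suppose $\gamma_n\in[\Gamma(\omega_{r-1}),\Gamma(\omega_r))$, where the left endpoint is read as zero for $r=0$. Then $\rho(\gamma_n)\le CT/\omega_r$ and $1/\tau\le40T/\omega_r$, so $\gamma_{n+1}-\gamma_n\ge c\,\omega_r/T$. The number of steps needed to reach $\Gamma(\Omega)$ is therefore at most
\[
\sum_{r=0}^p\Big(1+\frac{CT\,\Gamma(\omega_r)}{\omega_r}\Big)
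\le CT\sum_{r=0}^p\Big(\frac{\omega_r}m+\sqrt{\omega_r}\Big)
\le\frac{CT\Omega}{\min(m,\sqrt\Omega)}.
\]
For $C_1$ large enough, this shows that $\gamma_{k-1}\ge\Gamma(\Omega)$.

\textit{Step 3: conclusion.} By symmetry take $j=1$, and let $g$ be the column of $Z_1$ with $l=1$. Set $u_{1l}=0$ for $l\ne1$ and minimize over the other parents. By \eqref{eq:ridge}, the resulting value is
\[
\frac1\tau+\Big\langle g,\Big(I+\tau\sum_{j=2}^kZ_jZ_j^*\Big)^{-1}g\Big\rangle.
\]
Since $g$ is independent of $Z_2,\dots,Z_k$, inequality \eqref{eq:iter} bounds the mean by $1/\tau+\rho(\Gamma(\Omega))\le CT/\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{Step 1: sources and receivers.} Split the nodes into sources and receivers by independent fair coins. For a receiver $i$, let $k_i'$ be the number of its parents that are sources. With probability at least $1/4$, node $i$ is a receiver and $k_i'\ge k_i/2$. The function $\varphi$ is nondecreasing and $\varphi(k/2)\ge\varphi(k)/4$. So some split satisfies
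\[
\sum_{i\text{ receiver}}k_i'\varphi(k_i')\ge\frac1{32}\sum_ik_i\varphi(k_i).
\]
Fix this split, and set $f_{ij}=0$ unless $i$ is a receiver and $j$ is a source. The sources are then independent stationary Brownian motions. Given their paths, the receivers form independent Gaussian linear experiments. The information matrix $S$ of a receiver is \eqref{eq:gram} for its source parents.

\textit{Step 2: the van Trees inequality.} Give the free coefficients independent priors with densities $r^{-1}\cos^2(\pi x/2r)$ on $[-r,r]$. Such a density is log-concave and has Fisher information $\pi^2/r^2$. The half-width $r=r_l$ may depend on the frequency and on the receiver. The prior is supported in $\Theta$ if $\sum_lr_l^2\le1$.

Let $J$ be the diagonal prior information matrix of a receiver. The van Trees inequality \cite{VT,GL} states that the Bayes error matrix of any estimator, given the source paths, dominates $(S+J)^{-1}$. By Jensen's inequality, the Bayes risk of coordinate $a$ is at least
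\begin{equation}\label{eq:vt}
\E\,[(S+J)^{-1}]_{aa}\ge\frac1{\E\min\{u^\top(S+J)u:\ u_a=1\}}.
\end{equation}

\textit{Step 3: two priors.} Fix a receiver with $k=k_i'\ge1$. First take $r_l^2=1/(2M)$. Since $\E S_{aa}=T$, inequality \eqref{eq:vt} gives each edge a risk of at least
\[
\frac{2M}{T+2\pi^2M}\ge c\min(1,M/T).
\]
This is at least $c\,\varphi(k)$ if $M>T$ or $k<C_1T$.

Otherwise, take $m=M$ and
\[
\Omega=\min\Big\{T,\ \frac{kM}{C_1T},\ \Big(\frac k{C_1T}\Big)^2\Big\}\ge1,
\]
so that Lemma~\ref{lem:mask} applies. Choose $r_l=\pi\sqrt\tau/|l|$. Then $\sum_lr_l^2\le\pi^4/120<1$, and $J$ is the matrix of the lemma. By \eqref{eq:vt}, the coefficient with $l=1$ on each edge has risk at least $c\,\Omega/T$. The better of the two priors therefore gives risk at least $c\,\varphi(k)$ per edge. Choose it separately for each receiver and sum.

For Remark~\ref{rem:momentum}, the differentials $\de X^i+\mu X^i\de t$ of the receivers form the same linear experiments. The quantity $[(S+J)^{-1}]_{aa}$ is a bounded continuous function of the source paths. These paths converge uniformly on $[0,T]$ to Brownian paths as $\mu\to0$, so the left side of \eqref{eq:vt} converges.
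\end{proof}

\subsection*{Upper bounds}
In the next two proofs, $X$ is as in Proposition~\ref{prop:gram}. For a time interval $\mathcal I$, write $S(\mathcal I)=\int_{\mathcal I}\phi_r\phi_r^\top\de r$.

\begin{lemma}\label{lem:high}
There are absolute constants $C_0,T_0$ with the following property. Let $T\ge T_0$, $k\le T^2$, $M\le T$ and $L=\max(1,C_0k\log T/T)$. Let $\mathcal I$ have length $t\in[T/3,T]$, and let $S'$ be the principal submatrix of $S(\mathcal I)$ on the frequencies $|l|\ge L$. Then $\|S'-tI\|\le t/2$ with probability at least $1-1/T$.
\end{lemma}

\begin{proof}
Write $S'=D+O$, where $D$ contains the entries whose two indices belong to the same node.

By \eqref{eq:rev}, the real and imaginary parts of $\int_{\mathcal I}e^{\ii nX^j_r}\de r$ are sums of two martingale terms, each with bracket at most $t/n^2$. So, with probability at least $1-1/(2T)$, these integrals are at most $C\sqrt{T\log T}/n$ in modulus for all $j\in N$ and $1\le n\le2M$. Summing along rows and using \eqref{eq:basis}, we get
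\[
\|D-tI\|\le C\sqrt T\log^{3/2}T\le t/8.
\]

For $\ell\in\{L,2L,4L,\dots\}$ with $\ell\le M$, let $O_\ell$ be the block of $O$ with row frequencies $L\le|l|<2\ell$ and column frequencies $\ell\le|n|<2\ell$. By symmetry, $\|O\|\le2\sum_\ell\|O_\ell\|$. Applying \eqref{eq:rev} in the column variable gives $O_\ell=U+\bar U$, where
\[
U=\sum_{j\in N}\int_{\mathcal I}a^j(\chi^j)^\top\de W^j
\]
and $\bar U$ is the corresponding backward integral. The vector $a^j$ consists of the row features, with those of node $j$ set to zero. The vector $\chi^j$ is supported on node $j$ and has entries $e_{-n}(X^j)/n$.

We have $|a^j|^2\le4k\ell$ and $|\chi^j|^2\le4/\ell$, and the $\chi^j$ have disjoint supports. Consequently both
\[
\sum_j\int_{\mathcal I}|\chi^j|^2a^j(a^j)^\top\de r
\qquad\text{and}\qquad
\sum_j\int_{\mathcal I}|a^j|^2\chi^j(\chi^j)^\top\de r
\]
have norm at most $4k\|S'\|/\ell$.

We use the continuous form of the matrix Freedman inequality \cite{Tropp}. For a symmetric matrix martingale $Y=\sum_j\int Q_j\de W^j$, put $\langle Y\rangle=\sum_j\int Q_j^2\de r$. Then $\tr\exp(\lambda Y-\lambda^2\langle Y\rangle/2)$ is a supermartingale. This follows from It\^o's formula, since the second derivative of $\tr e^H$ in the direction $Q$ is at most $\tr(e^HQ^2)$.

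Apply this to the symmetric dilation of $U$, with $\lambda=\varepsilon\sqrt{\ell L}/k$. Outside an event of probability $4kM\,T^{-6}$,
\[
\|U\|\le\frac{2\lambda k}\ell\|S'\|+\frac{6\log T}\lambda
=\sqrt{L/\ell}\,\Big(2\varepsilon\|S'\|+\frac{6k\log T}{\varepsilon L}\Big).
\]
The same bound holds for $\bar U$. Sum over $\ell$, choose $\varepsilon$ small and then $C_0$ large. With probability at least $1-1/(2T)$ we obtain $\|O\|\le\|S'\|/10+t/8$. Thus $\|S'-tI\|\le t/4+\|S'\|/10$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gram}]
The bound is trivial if $T$ is bounded, $M>T$ or $k>T^2$, so we exclude these cases. Put $t=T/3$, $S^{(1)}=S([0,t])$ and $S^{(3)}=S([2t,T])$. The first third of the path controls all directions outside a small subspace, and the last third controls that subspace. The middle third separates the two.

\textit{Step 1: the exceptional subspace.} By \eqref{eq:rev}, \eqref{eq:basis} and the BDG inequality, on any interval $\mathcal I$ of length $t$,
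\begin{equation}\label{eq:entries}
\big\|(S(\mathcal I)-tI)_{jl,j'n}\big\|_4\le
\begin{cases}
C\sqrt T/\max(|l|,|n|),&j\ne j',\\
C\sqrt T/\big(1+\big||l|-|n|\big|\big),&j=j'.
\end{cases}
\end{equation}
Hence $\E\|S^{(1)}-tI\|_F^2\le CT(k^2\log T+kM)$.

Round each entry of $S^{(1)}$ to the nearest multiple of $1/(2k^2M)$. The resulting symmetric matrix $\tilde S$ satisfies $\|\tilde S-S^{(1)}\|\le1/(2k)$ and takes at most $\exp(CT^7)$ values. Let $L$ be as in Lemma~\ref{lem:high}. Let $\mathcal B$ be spanned by the eigenvectors of $\tilde S$ with eigenvalue below $T/6$, together with all coordinate vectors of frequency $|l|<L$.

By Weyl's inequality, each such eigenvalue corresponds to an eigenvalue of $S^{(1)}$ at distance at least $T/12$ from $t$. The Frobenius bound therefore gives
\begin{equation}\label{eq:dim}
\E\dim\mathcal B\le C\min\{kM,\ k+k^2\log T/T\}.
\end{equation}

\textit{Step 2: reduction to $\mathcal B$.} Define
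\[
\mathcal V=\{v\in\mathcal B:\ v^\top(S^{(3)}+k^{-1}I)v\le1\},\qquad p_l=\sup_{v\in\mathcal V}v_{jl}^2.
\]
Let $\mathcal G_1$ be the event of Lemma~\ref{lem:high} for the interval $[2t,T]$.

Take $u$ with $u^\top(S+k^{-1}I)u\le1$, and write $u=v+w$ with $v\in\mathcal B$ and $w\perp\mathcal B$. Since $0\preceq\tilde S+(2k)^{-1}I\preceq S+k^{-1}I$, we have $|w|^2\le6/T$. The vector $w$ contains only frequencies $|l|\ge L$. So on $\mathcal G_1$,
\[
w^\top(S^{(3)}+k^{-1}I)w\le(T/2+1)\,6/T\le4.
\]
The triangle inequality gives $v/3\in\mathcal V$. As $P_{jl,jl}$ is the supremum of $u_{jl}^2$ over all such $u$,
\begin{equation}\label{eq:Pp}
P_{jl,jl}\le18\,p_l+12/T\qquad\text{on }\mathcal G_1.
\end{equation}

\textit{Step 3: an identity for one coefficient.} Apply \eqref{eq:rev} on $[2t,T]$ to $F=(v^\top\phi)\,e_{-l}(x_j)$. Its derivative is
\[
\partial_jF=\sum_nn\,v_{jn}\,e_{-n}(x_j)e_{-l}(x_j)-l\,(v^\top\phi)\,e_l(x_j).
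\]
Put $\Delta_{ln}=(S^{(3)}-tI)_{(j,-l),(j,-n)}$ and $U_l=\int_{2t}^T\phi\,e_{-l}(X^j)\de W^j$. Let $\bar U_l$ be the corresponding backward integral. By linearity, almost surely for all $v$,
\[
t\,v_{jl}=\int_{2t}^T(v^\top\phi_r)\,e_l(X^j_r)\de r-\frac{v^\top(U_l+\bar U_l)}l-\sum_n\frac nl\Delta_{ln}v_{jn}.
\]
Define
\[
\Xi_l=\sup_{v\in\mathcal V}\big(v^\top(U_l+\bar U_l)\big)^2,\qquad a_l=\sum_n\frac{n^2}{l^2}\Delta_{ln}^2.
\]
Let $\Xi=\sum_l\Xi_l/l^2$, $a=\sum_la_l$ and $p=\sum_lp_l$, with all sums over $|l|\le M$. By Cauchy--Schwarz,
\begin{equation}\label{eq:pl}
t^2p_l\le6t+3\Xi_l/l^2+3a_l\,p.
\end{equation}
On the event $\mathcal G_2=\{6a\le t^2\}$, summing \eqref{eq:pl} over all $l$ gives $p\le24M/t+6\Xi/t^2$. Insert this in \eqref{eq:pl}, sum over $|l|\le m$, and use \eqref{eq:Pp}. We find that $\min\{1,\sum_{|l|\le m}P_{jl,jl}\}\le\Psi$, where
\[
\Psi=\min\Big\{1,\ \mathbf 1_{(\mathcal G_1\cap\mathcal G_2)^c}+C\Big(\frac mT+\frac\Xi{T^2}+\frac{aM}{T^3}\Big)\Big\}.
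\]

From \eqref{eq:entries} and $n^2\le2l^2+2(|n|-|l|)^2$, we get $\|a_l\|_2\le CT(1+M/l^2)$. Hence $\|a\|_2\le CTM$. So both $\mathbb P(\mathcal G_2^c)$ and $\E\,aM/T^3$ are at most $CM^2/T^2$.

\textit{Step 4: decoupling.} The variable $\Psi\in[0,1]$ is a function of $\tilde S$ and of the path on $[2t,T]$. The mutual information between $\tilde S$ and $X_t$ is at most $CT^7$. By the Markov property and \eqref{eq:ent}, the mutual information between $\tilde S$ and that path is at most $CT^7e^{-T/3}$.

By Pinsker's inequality, making the two independent changes $\E\Psi$ by at most $C/T$. We may therefore condition on $\mathcal B$ and treat it as deterministic.

\textit{Step 5: the martingale term.} We use the method of mixtures \cite{PLS}. Let $U$ be the orthogonal projection of $U_l$ onto $\mathcal B$. Its bracket satisfies $\langle U\rangle\preceq2S^{(3)}$ as a quadratic form on $\mathcal B$. Integrate the exponential martingale $\exp(x^\top U-x^\top\langle U\rangle x/2)$ against the law $\mathcal N(0,kI)$ on $\mathcal B$. Jensen's inequality then gives
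\[
\E\,U^\top(\langle U\rangle+k^{-1}I)^{-1}U\le\E\log\det(I+k\langle U\rangle)\le C\dim\mathcal B\,\log T,
\]
where we used $\|S^{(3)}\|\le2kMT$. For $v\in\mathcal V$, Cauchy--Schwarz gives $(v^\top U_l)^2\le2U^\top(\langle U\rangle+k^{-1}I)^{-1}U$. The same argument applies to $\bar U_l$ in reversed time.

Thus, under the decoupled law, \eqref{eq:dim} yields
\[
\frac{\E\,\Xi}{T^2}\le C\min\Big\{\frac{kM\log T}{T^2},\ \frac{k\log T}{T^2}+\frac{k^2\log^2T}{T^3}\Big\}.
\]
Finally, $k\log T/T^2\le1/T+k^2\log^2T/T^3$. Collecting the terms of $\E\Psi$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Each edge contributes at most $4$ to the loss, so we may assume $T\ge T_0$ and $M\le T$. Fix a node $i$ with $k=k_i\ge1$, and drop the index $i$ from $\phi$, $S$ and $P$. We have
\begin{equation}\label{eq:err}
\tilde\theta_i-\theta_i=P\Big(\int_0^T\phi\de W^i-\theta_i/k\Big).
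\end{equation}
The projection in \eqref{eq:est} does not increase the error on any edge.

Suppose first that $i$ lies on no directed cycle. Its ancestors form an autonomous system that excludes $i$, so $\phi$ is independent of $W^i$. Given $\phi$, coordinate $a$ of \eqref{eq:err} has variance $(PSP)_{aa}\le P_{aa}$. Its squared mean is at most $P_{aa}\,\theta_i^\top P\theta_i/k^2\le P_{aa}$, because $\|P\|\le k$ and $|\theta_i|^2\le k$. Proposition~\ref{prop:gram} with $m=M$ gives
\[
\E|\hat\theta_{ij}-\theta_{ij}|^2\le\E\min\Big\{4,\ 2\sum_lP_{jl,jl}\Big\}\le C\varphi(k\log T).
\]

Suppose next that $i$ lies on a cycle. Then $L=1$ in Lemma~\ref{lem:high}, so $\|P\|\le2/T$ with probability at least $1-1/T$. By \eqref{eq:err} and It\^o's isometry,
\[
\E|\hat\theta_i-\theta_i|^2\le\frac8{T^2}(2kMT+1)+\frac{4k}T\le\frac{CkM}T.
\]
Summing over the nodes proves (a).

(b) The law of $X_0$ does not depend on $\theta$. The posterior is therefore a log-concave measure multiplied by $\exp(-\theta^\top Q\theta/2)$, where $Q=\bigoplus_iS_i$. For positive definite $Q$ and a measure with a density, the Brascamp--Lieb inequality \cite{BL} bounds the covariance $\Sigma$ of such a law by $Q^{-1}$. In general, restrict to the affine hull of the support, replace $Q$ by $Q+\varepsilon I$, and let $\varepsilon\to0$. This gives $\Sigma Q\Sigma\preceq\Sigma$.

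The diagonal block $\Sigma_i$ of node $i$ thus satisfies $\Sigma_iS_i\Sigma_i\preceq\Sigma_i$. Also $\Sigma_i\preceq k_iI$, since $|\theta_i|^2\le k_i$. Together these give $\|\Sigma_i^{1/2}P_i^{-1}\Sigma_i^{1/2}\|\le2$, that is, $\Sigma_i\preceq2P_i$.

The total posterior variance of $\theta_{ij}$ is consequently at most $\min\{1,2\sum_l(P_i)_{jl,jl}\}$. Proposition~\ref{prop:gram} bounds its mean by $C\varphi(k_i\log T)$ under every $\theta$. Average over the prior and sum over the edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\textit{Lower bound.} Repeat Steps~1 and~2 of the proof of Theorem~\ref{thm:lower}, with $T^{-2s/(2s+1)}+k^2/T^3$ in place of $\varphi(k)$. Set the coefficients with $|l|>m$ to zero, and consider a receiver with $k$ source parents.

First take $m=\lfloor T^{1/(2s+1)}\rfloor$ and $r_l^2=1/(2T)$. This prior satisfies $(\mathbf{A1}')$, and \eqref{eq:vt} gives a risk of at least $cm/T$ per edge. This suffices if $k<C_1T$.

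If $k\ge C_1T$, we may also take $m=\lfloor k/T\rfloor$ and $\Omega=(k/C_1T)^2$. Then $1\le\Omega\le m^2$ and $m^{2s+1}\le T$, so Lemma~\ref{lem:mask} applies. The half-widths $r_l=\pi\sqrt\tau/|l|$ satisfy
\[
\sum_{|l|\le m}|l|^{2s}r_l^2\le2\pi^2\tau m^{2s-1}\le1.
\]
This prior gives a risk of at least $c\,\Omega/T\ge ck^2/T^3$ per edge. Use the better prior at each receiver and sum.

\textit{Upper bound.} Compute $\tilde\theta_i$ as in \eqref{eq:est}, with $M=\lceil T^{(s+1)/(2s+1)}\rceil$. On each edge, keep the frequencies $|l|\le m=\lceil T^{1/(2s+1)}\rceil$ and project onto the unit ball. The discarded frequencies cost at most $m^{-2s}$ per edge.

The error \eqref{eq:err} now has the additional term $P\int_0^T\phi_tR_t\de t$, where
\[
R_t=\sum_{j\in N_i}\sum_{|l|>M}\theta_{ij,l}\,e_l(X^j_t).
\]
By Cauchy--Schwarz, the square of its coordinate $a$ is at most $P_{aa}\int_0^TR_t^2\de t$. Since $X_t$ is uniform, Markov's inequality gives
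\[
\mathbb P\Big(\int_0^TR_t^2\de t>1\Big)\le Tk_iM^{-2s}\le T^{-2s/(2s+1)}.
\]
The last step uses $6s+3\le2s(s+1)$, which holds for $s\ge3$.

The pair $(\phi,R)$ is independent of $W^i$, because $G$ is acyclic. As in Theorem~\ref{thm:upper}(a), the risk of an edge is at most
\[
5\,T^{-2s/(2s+1)}+C\,\E\min\Big\{1,\sum_{|l|\le m}P_{jl,jl}\Big\}.
\]
The drift is $C^1$ and divergence free, and $m/T+M^2/T^2\le CT^{-2s/(2s+1)}$. Proposition~\ref{prop:gram} completes the proof.
\end{proof}

\end{document}
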